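# Stretch-exponential relaxation in the quantum random energy model

Claude

*Autonomous unpublished manuscript*

## Abstract

**We consider the quantum random energy model of $N$ spins in a transverse field $\Gamma$, prepared in a classical configuration whose energy is drawn from a unit window at $-\epsilon N$. We treat an explicit open region of $(\epsilon,\Gamma)$, which for every $\Gamma>0$ contains all sufficiently small $\epsilon>0$. There we prove that the $N\to\infty$ limit points of the disorder-averaged dynamics, on an exponentially long time scale, are given exactly by the cavity equation of a Rosenzweig–Porter model with power-law tailed hopping. At large rescaled times both the survival probability and the spin autocorrelation function lie between two stretched exponentials $\exp(-c_\pm t^\kappa)$. The exponent $\kappa$ is explicit and takes all values in $(1/2,1)$. The Wigner–Weisskopf exponent $2\kappa-1$ governs short times. The overlap with the initial configuration takes only the values of a geometric progression.**

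## 1 Introduction

Random matrices with a preferred basis are the standard effective description of slow dynamics in isolated disordered systems. The Gaussian Rosenzweig–Porter (RP) ensemble [1] has a non-ergodic extended phase [2,3], in which the survival probability decays exponentially [4]. Numerical work on random regular graphs [5] and on disordered spin chains [6] finds stretched exponentials instead.

Khaymovich and Kravtsov [7] proposed a general explanation. Effective matrix elements between distant configurations have a large-deviation ("multifractal") distribution. Near the scale at which a level acquires its first resonance, this distribution is a power law $\mathbb P(|H|>h)\propto h^{-\mu}$. The Wigner–Weisskopf approximation [8] then gives the stretch exponent $\mu-1$ for $1<\mu<2$. For the Lévy-RP ensemble [8,9], Lunkin and Tikhonov [10] later derived a closed cavity equation for the level widths. From it they found, partly numerically, the exponent $\mu/2$ at long times and $\mu-1$ at short times.

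These theories start from a matrix with independent entries. Ref. [7] closes with two problems: to derive such a description for a true many-body Hamiltonian, and to extend it to local observables.

The natural testing ground is the quantum random energy model (QREM) [11]. Its mapping onto RP matrices was discussed heuristically in Refs. [12,14], and for a related impurity-band model in Ref. [13]. In particular, Ref. [12] predicts simple exponential decay of the survival probability and of the spin autocorrelation function. Published rigorous results concern the free energy [15], low-lying eigenstates [16,17] and dissipative dynamics [18].

In this paper we solve both problems for the QREM in an open region of parameters, and find that relaxation there is stretch-exponential.

### 1.1 The model

The Hamiltonian acts on $\ell^2(\{\pm1\}^N)$:
$$H=V-\Gamma T,\qquad T=\sum_{i=1}^N\sigma_i^x. \tag{1}$$
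The diagonal entries $V_v$ are independent centered Gaussians of variance $N$. We write $d(v,w)$ for the Hamming distance and $q(v,w)=1-2d(v,w)/N$ for the overlap.

The system starts in a configuration $o$ with $V_o=-\epsilon N+s$. Here $s$ is independent of the other energies and has a fixed bounded, piecewise continuous density $f$ on $[0,1]$. Conditioning the Gaussian $V_o$ to this window corresponds asymptotically to $f\propto e^{\epsilon s}$. For $F\in C[-1,1]$ put
$$R_N(t)=\mathbb E\,|\langle o|e^{-iHt}|o\rangle|^2,\qquad \langle F\rangle_{N,t}=\mathbb E\sum_yF(q(o,y))\,|\langle y|e^{-iHt}|o\rangle|^2 .$$
By permutation symmetry, $F(q)=q$ gives the spin autocorrelation function $\mathbb E\langle o|\sigma_1^z(t)\sigma_1^z|o\rangle$.

### 1.2 The stretch-exponential phase

Let $m=\epsilon/\Gamma<1$ and $x_-=\frac12(1-\sqrt{1-m^2})$. For $0\le x\le x_-$ define
$$\beta(x)=\frac{m+\sqrt{m^2-4x(1-x)}}2,\qquad \Phi(x)=\int_0^x\ln\frac{1-x'}{\beta(x')}\,dx'. \tag{2}$$
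Since $\sqrt{x(1-x)}<\beta(x)<1-x$ for $x<x_-$, the function $\Phi$ is increasing and $2\Phi<\ln2$. Our standing assumption is
$$0<\epsilon<\Gamma,\qquad \epsilon^2<2\Phi(x_-). \tag{3}$$
It holds in particular for $\epsilon<\frac12\Gamma e^{-2\Gamma^2}$, because $x_-\ge m^2/4$ and the integrand is at least $\ln(1/2m)$.

Define $x_*\in(0,x_-)$ by $\Phi(x_*)=\epsilon^2/2$, and set
$$A=\frac{1-x_*}{x_*},\qquad B=\frac{\beta(x_*)}{x_*},\qquad \boxed{\ \kappa=\frac{\ln A}{2\ln B}\ },\qquad q_*=1-2x_*. \tag{4}$$
Then $B<A<B^2$, so $\frac12<\kappa<1$. At fixed $m$, $\kappa$ tends to $1/2$ as $\epsilon\to0$ and to $1$ at the boundary of (3). Let $\mathsf S(x)=-x\ln x-(1-x)\ln(1-x)$.

**Theorem.** *Assume (3). There are times $t_N=\exp[N(\mathsf S(x_*)-\epsilon^2/2)+o(N)]$ and a bounded sequence $\bar a_N\ge1$ such that the following holds along every subsequence on which $\bar a_N$ converges.*

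**(i)** *There are continuous functions $P_k\ge0$ with $\sum_{k\ge0}P_k=1$ such that, locally uniformly in $t\ge0$,*
$$R_N(t\,t_N)\to R(t):=P_0(t),\qquad \langle F\rangle_{N,t\,t_N}\to\sum_{k\ge0}F(q_*^k)P_k(t).$$
*They are given by Eq. (31). In particular, the spin autocorrelation function tends to $\mathcal C(t)=\sum_kq_*^kP_k(t)$.*

**(ii)** *For all $t\ge t_1$,*
$$e^{-c_+t^\kappa}\le R(t)\le \mathcal C(t)\le e^{-c_-t^\kappa}.$$

**(iii)** *For $t\le t_0$, $\ c_-t^{2\kappa-1}\le1-R(t)\le c_+t^{2\kappa-1}$.*

*The positive constants $c_\pm,t_0,t_1$ depend only on $\epsilon$ and $\Gamma$.*

The number of resonant partners of $o$ at distance $xN$ is about $e^{N(\Phi(x)-\epsilon^2/2)}$, so the first ones appear at distance $x_*N$. Each additional spin flip multiplies the number of configurations by $A$ and divides the tunneling amplitude by $B$. This is the local power law of Ref. [7], with $\mu=2\kappa$. The function $P_k(t)$ is the probability of being $k$ resonances away from $o$. Subsequences are needed because the distance is an integer.

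The paper is organized as follows. Secs. 2 and 3 analyze the effective RP model. Sec. 4 derives it from the QREM, and Sec. 5 completes the proof of the Theorem. The effect of the non-resonant configurations is computed in Appendix A.

## 2 Level widths in the effective Rosenzweig–Porter model

Let $a,h$ range over a compact subset of $(0,\infty)$, on which the constants below are uniform. For $j\in\mathbb Z$ put
$$a_j=aA^j,\qquad h_j=hB^{-j},\qquad \gamma(j,u,Y)=\frac{h_j^2Y}{u^2+Y^2}.$$
Think of a level that has $a_j$ partners per unit energy with hopping $h_j$. At distance $p>0$ from the real axis, the cavity equation for its width reads
$$Y\overset{d}{=}p+\sum_i\gamma(j_i,u_i,Y_i). \tag{5}$$
Here $(j_i,u_i)$ is a Poisson process of intensity $a_j\,du$, and the $Y_i$ are independent copies of $Y$. This is a log-periodic version of the equation of Ref. [10].

Introduce the positive kernels
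$$K_{1,j}(\lambda,s)=\pi a_jh_j^2\,\frac\lambda s\,J_1(h_j\sqrt{\lambda s})^2,\qquad K_{0,j}(\lambda,s)=\pi a_jh_j^2\,J_0(h_j\sqrt{\lambda s})^2,$$
and $K_n=\sum_jK_{n,j}$. Then
$$a_j\!\int(1-e^{-\lambda\gamma})\,du=\int_0^\infty\! K_{1,j}\,(1-e^{-sY})\,ds,\qquad a_j\!\int\frac\gamma Ye^{-\lambda\gamma}\,du=\int_0^\infty\! K_{0,j}\,e^{-sY}ds. \tag{6}$$
To check this, substitute $u=Y\tan(\varphi/2)$ and put $w=\lambda h_j^2/2Y$. The $Y$-derivative of the first left side becomes $\pi a_j\lambda h_j^2Y^{-1}e^{-w}I_1(w)$. The second left side becomes $\pi a_jh_j^2Y^{-1}e^{-w}I_0(w)$. Now use Weber's integral [19, §13.31],
$$\int_0^\infty e^{-sY}J_n(h_j\sqrt{\lambda s})^2\,ds=Y^{-1}e^{-w}I_n(w),$$
and note that both sides of the first identity vanish as $Y\to0$.

We have $a_j\asymp h_j^{-2\kappa}$ and $J_n(x)^2\le C\min(1,1/x)$. Summing geometric series, and keeping the term with $h_j\sqrt{\lambda s}\in(1/B,1]$ for a lower bound, we obtain
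$$K_1(\lambda,s)\asymp\lambda^\kappa s^{\kappa-2},\qquad K_0(\lambda,s)\asymp(\lambda s)^{\kappa-1}. \tag{7}$$
For $\Psi(\lambda)=-\ln\mathbb Ee^{-\lambda Y}$, Eq. (5) becomes $\Psi=\mathcal T\Psi$, with the *monotone* map
$$\mathcal T\Psi(\lambda)=p\lambda+\int_0^\infty K_1(\lambda,s)\,(1-e^{-\Psi(s)})\,ds .$$

**Lemma 1.** *The iterates $\mathcal T^n0$ increase to a fixed point $\Psi_p$, and*
$$c\,p^{1-\kappa}\lambda^\kappa\le\Psi_p(\lambda)-p\lambda\le C(1+p)^{1-\kappa}\lambda^\kappa. \tag{8}$$
*If $0\le\Psi\le\mathcal T\Psi$ and $\Psi\le C'(\lambda+\lambda^\kappa)$ for some $C'$, then $\Psi\le\Psi_p$.*

*Proof.* The lower bound holds already for $\mathcal T^20$. By (7),
$$\mathcal T(p\lambda+M\lambda^\kappa)\le p\lambda+C(p^{1-\kappa}+M^{(1-\kappa)/\kappa})\lambda^\kappa .$$
Since $(1-\kappa)/\kappa<1$, this is at most $p\lambda+M\lambda^\kappa$ when $M$ is a large multiple of $(1+p)^{1-\kappa}$. This gives the convergence and (8).

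Let $\vartheta$ be the least number with $\Psi\le\vartheta\Psi_p$. If $\vartheta>1$, then $1-e^{-\vartheta\Psi_p}<\vartheta(1-e^{-\Psi_p})$. By (7),
$$\Psi\le\mathcal T(\vartheta\Psi_p)\le\vartheta\Psi_p-c'(\lambda+\lambda^\kappa)$$
for some $c'>0$. Together with (8) this contradicts the minimality of $\vartheta$. ∎

We set
$$\mathcal L=e^{-\Psi_p},\qquad (\mathcal KZ)(\lambda)=\mathcal L(\lambda)\int_0^\infty K_0(\lambda,s)Z(s)\,ds .$$

## 3 Emergence of the stretched exponential

The positivity of the kernels allows us to invert the Laplace transform in $p$.

**Proposition 2.** *There are positive measures $\mathsf P_k$ on $[0,\infty)$ with*
$$\int e^{-pt}\,\mathsf P_k(dt)=\int_0^\infty(\mathcal K^k\mathcal L)(\lambda)\,d\lambda\qquad(p>0). \tag{9}$$
*They have the following properties.*

*(a) $\int e^{bt^\kappa}\mathsf P_k(dt)\le C^{k+1}$ for some $b>0$.*

*(b) If $\mathsf P_0\ge\frac12dt$ on $[0,t_0]$, then $\mathsf P_0\ge e^{-Ct^\kappa}dt$ for large $t$, with constants depending on $t_0$.*

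*(c) $1-p\int e^{-pt}\mathsf P_0(dt)\asymp p^{1-2\kappa}$ for $p\ge1$.*

*Proof.* By (7), $\int K_1(\lambda,s)(1-e^{-bs^\kappa})ds\ge cb^{(1-\kappa)/\kappa}\lambda^\kappa$. Fix $b$ so small that this is at least $2b\lambda^\kappa$. Lemma 1 gives $b\lambda^\kappa\le\Psi_p$, and hence $\mathcal T^n(b\lambda^\kappa)\to\Psi_p$.

Define probability measures $\mu^{(n)}_\lambda$ on $[0,\infty]$ as follows. The measure $\mu^{(0)}_\lambda$ has mass $e^{-b\lambda^\kappa}$ at $0$ and the rest at $\infty$. The measure $\mu^{(n+1)}_\lambda$ is the law of $\lambda+\sum_iS_i$, where $(S_i)$ is a Poisson process on $(0,\infty]$ with intensity $\int K_1(\lambda,s)\mu_s^{(n)}ds$. By induction its Laplace transform is $\exp[-\mathcal T^{n+1}(b\lambda^\kappa)]$. So $\mu^{(n)}_\lambda$ converges to a measure $\mu_\lambda$ with Laplace transform $\mathcal L(\lambda)$.

(a) The weight $w(t)=e^{bt^\kappa}$, with $w(\infty)=0$, is submultiplicative. We claim that $\int w\,d\mu^{(n)}_\lambda\le e^{-b\lambda^\kappa}$. This is true for $n=0$, and inductively
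$$\int w\,d\mu_\lambda^{(n+1)}\le\exp\Big[b\lambda^\kappa-\int K_1(\lambda,s)\Big(1-\int w\,d\mu_s^{(n)}\Big)ds\Big]\le e^{-b\lambda^\kappa}.$$
The Poisson product formula applies here. Indeed, the intensity at $\infty$ is finite by (8), and by the induction hypothesis it dominates the integral of $w-1$ over $(0,\infty)$. By Fatou's lemma the bound passes to $\mu_\lambda$.

On $[0,\infty)$ put
$$\mu_{\lambda,0}=\mu_\lambda,\qquad \mu_{\lambda,k}=\mu_\lambda*\int K_0(\lambda,s)\,\mu_{s,k-1}\,ds,\qquad \mathsf P_k=\int\mu_{\lambda,k}\,d\lambda .$$
This gives (9). Since $2\kappa-2>-1$, induction with (7) yields $\int w\,d\mu_{\lambda,k}\le C^k(1+\lambda^{\kappa-1})e^{-b\lambda^\kappa}$, and (a) follows.

(b) We may take $t_0\le1$. By the fixed-point equation, $\mu_\lambda$ is the law of $\lambda+S$, where $S$ is the Poisson sum with intensity $\int K_1(\lambda,s)\mu_s\,ds$. As $\mu_s$ lives on $[s,\infty]$, this intensity is at least $c\lambda^\kappa\mathsf P_0\ge\frac c2\lambda^\kappa dt$ on $[0,t_0]$. Thus $S=S'+S''$ with independent terms, where $S'$ has intensity $\frac c2\lambda^\kappa1_{[0,t_0]}dt$.

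By (8) at $p=1$, $\mathbb Ee^{-S''}\ge e^{-C_1\lambda^\kappa}$. For large $\lambda$, therefore, $S''\le2C_1\lambda^\kappa$ with probability at least $\frac12e^{-C_1\lambda^\kappa}$. At any $y\in[\lambda^\kappa,(2C_1+2)\lambda^\kappa]$ the density of $S'$ is at least $e^{-C\lambda^\kappa}$. To see this, require exactly $n=\lceil2y/t_0\rceil$ jumps, whose sum has density at least $c/\sqrt n$ at $y$. Hence
$$\mu_\lambda\ge e^{-C\lambda^\kappa}dt\qquad\text{for }\ (t-\lambda)/\lambda^\kappa\in[2C_1+1,\,2C_1+2].$$
Integrating over $\lambda$ gives (b).

(c) Insert (8) into $p\int_0^\infty(e^{-p\lambda}-e^{-\Psi_p(\lambda)})\,d\lambda$. ∎

## 4 Correspondence between the QREM and the effective model

Fix a small $\delta>0$ and put $\alpha=\sqrt\delta$. Constants $c,C$ may depend on $\epsilon,\Gamma,\delta,p$. The rates $c_0,C_0$, which may change from line to line, depend **only on $\epsilon,\Gamma$**. So do the constants implied in $O(\delta N)$ and $O(\alpha N)$. We write $X\lesssim X'$ if $X\le e^{O(\delta N)}X'$ for large $N$.

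One geometric fact is used repeatedly. If $y$ is uniform on a Hamming sphere around $v$, Hoeffding's inequality for sampling without replacement gives, for any $w$,
$$\mathbb P\big(|q(w,y)-q(w,v)q(v,y)|>\varsigma\big)\le2e^{-\varsigma^2N/8}. \tag{10}$$

### 4.1 Holes, background and tunneling amplitudes

With probability tending to one all $|V_v|\le2N$, and we condition on this. Call $v$ a *hole* if $|V_v|>(\epsilon-\delta)N$.

Sample first a *background* $U$, whose entries are independent Gaussians conditioned on $|U_v|\le(\epsilon-\delta)N$. Then, independently, choose the holes and their energies. This gives
$$H=H^\flat+W,\qquad H^\flat=U-\Gamma T,$$
where the diagonal matrix $W$ is supported on the holes and $|W_v|\le3N$. Put $\rho=(2\pi N)^{-1/2}e^{-\epsilon^2N/2}$. Given $U$ and all other sites, $V_v$ has density $\lesssim\rho$ on the hole energies. At $-\epsilon N+s$, with $s$ bounded, this density is $\rho e^{\epsilon s}(1+o(1))$.

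Let $\mathcal B$ be the ball around $o$ of radius $r=\lfloor(x_*+\alpha)N\rfloor$; a subscript $\mathcal B$ denotes restriction. The Perron vector of $T_{\mathcal B}$ is radial, so
$$\|T_{\mathcal B}\|\le2\sqrt{r(N-r+1)}\le(m-c_0)N .$$
Let $g_d>0$ be the value of $(\epsilon N-\Gamma T_{\mathcal B})^{-1}\delta_o$ at distance $d$. The ratios $\beta_d=d\,g_{d-1}/(Ng_d)$ obey
$$\beta_r=m,\qquad\beta_d=m-\frac{(d+1)(N-d)}{N^2\beta_{d+1}},\qquad g_0=\frac1{\epsilon N-\Gamma/\beta_1}.$$
This recursion is a uniform contraction of $[m/2,m]$ with slowly varying coefficients. Therefore
$$\beta_d=\beta(d/N)+O\big(N^{-1}+e^{-c_0(r-d)}\big),\qquad\binom Nd g_d=e^{N\Phi(d/N)+O(\ln N)}. \tag{11}$$
Let $d_*$ be the least $d$ with $\rho\binom Nd(\epsilon N)^2g_d\ge1$, and define
$$E_0=(\epsilon N)^2g_{d_*},\qquad t_N=\frac1{2E_0},\qquad\bar a_N=\rho\binom N{d_*}E_0. \tag{12}$$
Then $d_*/N\to x_*$, the sequence $\bar a_N$ is bounded, and $t_N$ has the size stated in the Theorem. From now on $\bar a_N\to\bar a$.

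By (11), $\binom Ndg_d$ grows by a factor at least $e^{c_0}$ per step for $d\le d_*$. The quantity $\binom Ndg_d^2$ decreases by a factor at least $e^{c_0}$ per step, and by at most $e^{C_0}$ for $d\ge d_*/2$.

Define the *shell* $\Lambda=\{\tau:d_*-\alpha N<d(o,\tau)\le r\}$, and put $j_\tau=d(o,\tau)-d_*$. In the shell,
$$\binom N{d_*+j}\Big/\binom N{d_*}\le A^je^{C_0\alpha|j|},\qquad \frac{g_{d_*+j}}{g_{d_*}}\le CB^{-j}e^{C_0\alpha|j|},\qquad\rho|\Lambda|E_0\le e^{O(\alpha N)}. \tag{13}$$
For fixed $j$ the two ratios tend to $A^j$ and $B^{-j}$.

Write $E=-\epsilon N+\xi$, put $\xi_0=\Gamma^2/\epsilon+3$, and let $\psi_{\mathcal B}=(H^\flat_{\mathcal B}-E)^{-1}\delta_o$. The next lemma is proved in Appendix A.

**Lemma 3.** *There is an event $\Omega$, depending only on $U$ and invariant under all symmetries of the cube, with $\mathbb P(\Omega)\to1$. Conditionally on $\Omega$, the following holds for $|\xi|\le\xi_0$.*

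*(a) The eigenvalues of $H^\flat$ in this energy range lie within $CN^{-1/2}$ of $\Gamma\mathbb Z-1/\epsilon$.*

*(b) $H^\flat_{\mathcal B}-E\ge cN$, and*
$$1/\psi_{\mathcal B}(o)=U_o-E-\Gamma^2/\epsilon+O(N^{-1/2}),\qquad\|\psi_{\mathcal B}/\psi_{\mathcal B}(o)-\delta_o\|\le CN^{-1/2}.$$

*(c) $|\psi_{\mathcal B}(y)|\le e^{\delta N}g_{d(o,y)}$, also for complex $\xi$ with $|\mathrm{Re}\,\xi|\le\xi_0$.*

*(d) Each moment of $\psi_{\mathcal B}(y)/g_{d(o,y)}$ is bounded uniformly in $N$ and $y$. If $d(o,y)/N\to x_*$, this ratio tends in probability to $\exp[\ell(\xi/\epsilon+1/\epsilon^2)]$, where $\ell=-m\,(\partial_m\Phi)(x_*)$.*

We condition on $\Omega$ throughout. This preserves the symmetry of the law and the independence of the holes. The parameters of Sec. 2 will be
$$a=\bar a\,e^{\epsilon\xi+\Gamma^2},\qquad h=\exp[\ell(\xi/\epsilon+1/\epsilon^2)]. \tag{14}$$

### 4.2 Only the shell matters

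Fix $p>0$. Let $\eta=pE_0$, $z=E+i\eta$ and $G=(H-z)^{-1}$. Define $\Sigma_v,u_v,Y_v,\phi_v$ by
$$G_{vv}=\frac1{V_v-z-\Sigma_v}=\frac1{E_0(u_v-iY_v)},\qquad\phi_v=\frac{G\delta_v}{G_{vv}}.$$
By the Schur complement formula, $\Sigma_v$ and $\phi_v$ do not depend on $V_v$. The identity $\mathrm{Im}\,G=\eta G^*G$ gives $Y_v=p\|\phi_v\|^2$.

Let $n_v$ be the value of $N\|G\delta_v\|$ when $W_v$ is set to zero. Call $v$ *normal* if $|\Sigma_v-\Gamma^2/\epsilon|\le1$. For normal sites $n_v^2\asymp Y_v$.

The resolvent identity gives $\|G\delta_v\|\le(1+3N|G_{vv}|)n_v/N$. The integral of $|G_{vv}|$ over $|V_v|\le2N$ is at most $C\ln(N/\eta)$. Writing $\mathbb E_v$ for the average over $W_v$ alone, we get
$$\mathbb E_v\big[\|G\delta_v\|;\ v\text{ a hole}\big]\lesssim\rho\,n_v. \tag{15}$$
Let $\psi=(H^\flat-E)^{-1}\delta_o$. Our starting point is the exact identity
$$G\delta_o=\psi-GW\psi+i\eta G\psi. \tag{16}$$

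**Lemma 4.** *Outside a set of $\xi\in[1-\xi_0,\xi_0-1]$ of measure $o(1)$:*

*(a) $\mathbb En_o\lesssim1$, and $\mathbb E[n_o;n_o>M]\lesssim M^{-c_0}$ for $1\le M\le e^N$;*

*(b) $\|\psi-\psi_{\mathcal B}\|\le e^{-c_0N}$ and $\mathbb E\|GW(\psi-1_\Lambda\psi_{\mathcal B})\|\le e^{-c_0\alpha N}$;*

*(c) $\mathbb P(|\Sigma_o-\Gamma^2/\epsilon|>N^{-1/4})\le e^{-c_0N}$.*

*Proof.* Discard the energies within $N^{-1/4}$ of $\Gamma\mathbb Z-1/\epsilon$. For the others,
$$\psi-\psi_{\mathcal B}=\Gamma(H^\flat-E)^{-1}1_{\mathcal B^c}T\psi_{\mathcal B}$$
has squared norm $\lesssim\binom Nrg_r^2\le e^{-c_0N}$, by Lemma 3(a,c).

For $d_*/2\le k\le r$ let $\psi_{\le k}$ be the restriction of $\psi_{\mathcal B}$ to $d\le k$, and let $\psi_{>k}=\psi-\psi_{\le k}$. Then $\|\psi_{>k}\|^2\lesssim\binom Nkg_k^2$. This remains true for complex energies within $\frac12N^{-1/4}$ of the retained ones.

*Distant holes.* For a fixed vector $\varphi$ we have $\int\|G(E+i\eta)\varphi\|^2dE=\pi\|\varphi\|^2/\eta$. Cover the retained energies by intervals of length $\frac18N^{-1/4}$. On each interval, express $\psi_{>k}(E)$ by Cauchy's formula over one fixed circle, and apply this identity at each point of the circle. As $\psi$ depends only on $U$, we have $\mathbb E\|W\psi_{>k}\|^2\lesssim\rho\binom Nkg_k^2$. By Markov's inequality, outside a set of energies of measure $e^{-\delta N}$ and for all $k$,
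$$\mathbb E\|GW\psi_{>k}\|^2\lesssim\frac{\rho}{E_0}\binom Nkg_k^2\lesssim\begin{cases}e^{-c_0(k-d_*)},&k\ge d_*,\\ e^{C_0(d_*-k)},&k\le d_*.\end{cases} \tag{17}$$

*Nearby holes.* For $k\le d_*$, the triangle inequality and (15) give
$$\mathbb E\|GW\psi_{\le k}\|\lesssim\rho\sum_{d\le k}\binom Ndg_d\;\mathbb En_o\lesssim e^{-c_0(d_*-k)}\,\mathbb En_o. \tag{18}$$

Now use (16) on the event $W_o=0$, which is independent of $n_o$. With $l=d_*-k$ we obtain $n_o\le X+X'$, where $\mathbb EX\lesssim e^{-c_0l}\,\mathbb En_o$ and $\mathbb EX'^2\lesssim e^{C_0l}$. Since $n_o\le N/\eta$, its mean is finite. Taking for $l$ a large multiple of $\delta N$ gives $\mathbb En_o\lesssim1$. Next, $n_o1_{n_o>M}\le2X+4X'^2/M$. Taking for $l$ a small multiple of $\ln M$ proves (a).

Part (b) follows from (17) with $k=r$ and (18) with $k=\lfloor d_*-\alpha N\rfloor$.

Finally, if $W_o=0$, (16) gives $|G_{oo}-\psi(o)|\le n_o\|(W-i\eta)\psi\|$, and $\mathbb E\|(W-i\eta)\psi\|\le e^{-c_0N}$. Hence $|G_{oo}-\psi_{\mathcal B}(o)|\le N^{-3}$ with probability at least $1-e^{-c_0N}$. Lemma 3(b) then gives (c). ∎

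We call these values of $\xi$ *regular*. For the rest of Sec. 4 we fix $\xi$ and let $N$ run through values for which it is regular. By symmetry, (a) and (c) hold at every site.

### 4.3 Absence of loops

The cube has many short loops, and we must show that different resonant partners of $o$ do not interact. For $v\ne w$ the Schur complement formula gives
$$\begin{pmatrix}G_{vv}&G_{vw}\\G_{vw}&G_{ww}\end{pmatrix}^{-1}=\begin{pmatrix}V_v-\zeta_v&-\Delta\\-\Delta&V_w-\zeta_w\end{pmatrix},\qquad\mathrm{Im}\,\zeta_v,\ \mathrm{Im}\,\zeta_w\ge\eta,$$
$$z+\Sigma_v=\zeta_v+\frac{\Delta^2}{V_w-\zeta_w},\qquad\phi_v=\phi_v'+\frac\Delta{V_w-\zeta_w}\,\phi_w', \tag{19}$$
and likewise with $v,w$ exchanged. Here $\zeta_v,\zeta_w,\Delta,\phi'_v,\phi'_w$ do not depend on $V_v,V_w$.

The determinant $D=G_{vv}G_{ww}-G_{vw}^2$ equals $G_{vv}/(V_w-\zeta_w)$, and $G_{vw}=\Delta D$. Integrating first over $V_v$ and then over $V_w$,
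$$\mathbb E_w\mathbb E_v\big[|D|;\ v,w\text{ holes}\big]\lesssim\rho^2. \tag{20}$$

**Lemma 5.** *There is $c_1=c_1(\epsilon,\Gamma)>0$ such that, if $|q(v,w)|\le q_*^{3/2}$,*
$$\mathbb P(|\Delta|>e^{-c_1N}E_0)\le e^{-c_1N}.$$

*Proof.* If $\Delta$ were large, tuning $w$ to resonance would put too much weight on it. Let $d=d(v,w)$, so that $\binom Nd\ge e^{c_0N}\binom N{d_*}$. By symmetry,
$$\mathbb E\,\frac{|G_{wv}|^2}{\|G\delta_v\|^2}\le\binom Nd^{-1}. \tag{21}$$
Put $M=e^{c_0N/10}$. By Lemma 4, outside an event of exponentially small probability, $v$ and $w$ are normal, neither is a hole, and $n_v,n_w\le M$. Then $|G_{vv}|,|G_{ww}|\asymp1/N$. Let $\mathcal E$ be the event that, in addition, $N^2|G_{vw}|\ge E_0/M$.

On $\mathcal E$, change $V_w$ to any value with $|u_w|\le1$. These values have probability at least $c\rho E_0$. The new resolvent $\tilde G$ obeys
$$|\tilde G_{wv}|=\Big|\frac{\tilde G_{ww}G_{wv}}{G_{ww}}\Big|\ge\frac c{NM^3},\qquad\|\tilde G\delta_v\|\le\|G\delta_v\|+3N|\tilde G_{wv}|\,\|G\delta_w\|\le CM^4|\tilde G_{wv}|.$$
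By (21) and (12), $\mathbb P(\mathcal E)\le CM^8\binom N{d_*}/\binom Nd\le CM^{-2}$. In the remaining case $|\Delta|=|G_{vw}/D|\le CE_0/M$. ∎

Call a pair *uncoupled* if $|q(v,w)|\le q_*^{3/2}$ and $|\Delta|\le e^{-c_1N}E_0$, and *coupled* otherwise. This property does not depend on $V_v,V_w$. By (19):

> **(U)** For an uncoupled pair, any change of $V_w$ changes $u_v$ and $Y_v$ by $o(1)$, and $\phi_v$ by $o(\|\phi_v\|+\|\phi_w\|)$.

Fix $x_0\in(0,x_*)$ with $\mathsf S(x_0)<\epsilon^2/4$, and put $M_0=e^{\delta^{1/4}N}$. Let $\mathcal G$ be the set of normal holes $\tau\in\Lambda$ with $Y_\tau\le M_0^2$ that have no other hole within distance $x_0N$. For $\tau\in\Lambda$ put
$$\hat h_\tau=-\frac{\epsilon NW_\tau\psi_{\mathcal B}(\tau)}{E_0},\qquad\mathsf w_\tau=\hat h_\tau E_0\,G\delta_\tau=\frac{\hat h_\tau\,\phi_\tau}{u_\tau-iY_\tau}.$$

**Lemma 6.** *With pair sums running over distinct $\tau,\tau'\in\mathcal G$,*
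$$\mathbb E\sum_{\rm coupled}E_0^2|G_{\tau\tau}G_{\tau'\tau'}|+\mathbb E\sum_{\rm uncoupled}E_0|G_{\tau\tau'}|\le e^{-c_0N}, \tag{22}$$
$$\mathbb E\sum_{\tau\in\Lambda\setminus\mathcal G}\|\mathsf w_\tau\|+\mathbb E\sum_{\tau\ne\tau'}|\langle\mathsf w_\tau,\mathsf w_{\tau'}\rangle|\le e^{-cN}. \tag{23}$$

*Proof.* For uncoupled pairs $|G_{\tau\tau'}|\le e^{-c_1N}E_0|D|$. By (20) and (13) they contribute at most $e^{O(\alpha N)-c_1N}$.

For coupled pairs use $|G_{\tau\tau}G_{\tau'\tau'}|\le|D|+|G_{\tau\tau'}|^2$. By (10) and Lemma 5, a uniformly chosen pair in $\Lambda$ is coupled with probability at most $e^{-c_0N}$. So (20) bounds the $|D|$ terms by $e^{O(\alpha N)-c_0N}$.

The quantity $\mathbb E[|G_{\tau\tau'}|^2;\tau\text{ a hole}]$ depends only on $d(\tau,\tau')$. Its sum over all $\tau'$ in the cube is
$$\eta^{-1}\,\mathbb E[\mathrm{Im}\,G_{\tau\tau};\ \tau\text{ a hole}]\lesssim\rho/E_0 .$$
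By (10), a sphere of radius at least $x_0N$ around $\tau\in\Lambda$ has only a fraction $e^{-c_0N}$ of its points in $\Lambda$. These terms therefore contribute $\lesssim\rho|\Lambda|E_0\,e^{-c_0N}$. This proves (22) for small $\delta$.

In the shell $|\hat h_\tau|\le e^{O(\alpha N)}$. A site is abnormal, or has another hole within distance $x_0N$, with probability at most $e^{-c_0N}$. By (15) and Lemma 4(a), the first sum in (23) is at most
$$e^{O(\alpha N)}\big(M_0^{-c_0}+M_0e^{-c_0N}\big).$$
This is exponentially small because $\alpha\ll\delta^{1/4}\ll1$.

For the second sum, note that $|\langle G\delta_\tau,G\delta_{\tau'}\rangle|$ is bounded both by $|G_{\tau\tau'}|/\eta$ and by $CM_0^2|G_{\tau\tau}G_{\tau'\tau'}|$. Now apply (22). ∎

### 4.4 The cavity recursion

For $F\in C[-1,1]$ put
$$Q_v^F=\sum_yF(q(v,y))\,|\phi_v(y)|^2,\qquad F_*(q)=F(q_*q).$$
Let $\chi_L(j,u,Y)\in[0,1]$ be continuous, compactly supported, increasing in $L$, and equal to one for $|j|,|u|,Y\le L$. In sums over $\tau$, the functions $\chi_L$ and $\gamma$ are evaluated at $(j_\tau,u_\tau,Y_\tau)$.

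**Lemma 7.** *The variables $Y_o$ are tight, and their limit points satisfy $\mathbb E\sqrt Y<\infty$. Up to errors that vanish in probability as $N\to\infty$ and then $L\to\infty$,*
$$Y_o=p+\sum_{\tau\in\mathcal G}\chi_L\gamma,\qquad Q_o^F=F(1)+\sum_{\tau\in\mathcal G}\chi_L\frac{\gamma}{Y_\tau}\,Q_\tau^{F_*}. \tag{24}$$

*Proof. Step 1: tightness.* Put $\hat\gamma_\tau=p\|\mathsf w_\tau\|^2=\hat h_\tau^2Y_\tau/(u_\tau^2+Y_\tau^2)$. The points of $\mathcal G$ with $|u_\tau|>1/E_0$ contribute at most $e^{O(\alpha N)}M_0^2E_0$ to $\mathbb E\sum\hat\gamma_\tau$. This is exponentially small, so we omit them from the sums in this step. For the remaining points, $u_\tau$ has conditional density at most $C\rho E_0$.

By (16), Lemma 4(b) and (23), on the event $W_o=0$ we have
$$n_o\le C+C\Big(\sum_{\mathcal G}\hat\gamma_\tau\Big)^{1/2}+\mathrm{err},\qquad\mathbb E\,\mathrm{err}\le e^{-cN}.$$
Choose $\vartheta>1/2$ so close to $1/2$ that $M_0^{2\vartheta-1}e^{-cN}\le1$. Then $\mathbb E\min(\mathrm{err},M_0)^{2\vartheta}\le1$. Let
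$$\mathcal M=\mathbb E[Y_o^\vartheta;\ o\text{ normal},\ Y_o\le M_0^2].$$
We use
$$\int\frac{Y\,du}{u^2+Y^2}=\pi,\qquad\int\Big(\frac Y{u^2+Y^2}\Big)^\vartheta du=CY^{1-\vartheta}.$$
Also $|\hat h_\tau|\le CN^2\psi_{\mathcal B}(\tau)/E_0$, a bound that does not depend on $V_\tau$. Lemma 3(d), (13) and Hölder's inequality give
$$\mathbb E\sum_{j_\tau=j}\hat\gamma_\tau\le C\Big(\frac A{B^2}\Big)^je^{C_0\alpha|j|},\qquad\mathbb E\sum_{j_\tau=j}\hat\gamma_\tau^\vartheta\le C\Big(\frac A{B^{2\vartheta}}\Big)^je^{C_0\alpha|j|}\mathcal M^{(1-\vartheta)/\vartheta}. \tag{25}$$
Recall that $B<A<B^2$. So the first bound is summable over $j>0$, and the second over $j\le0$ if $\vartheta$ is close enough to $1/2$. Hence $\mathcal M\le C+C\mathcal M^{(1-\vartheta)/\vartheta}$, and so $\mathcal M\le C$. The event in the definition of $\mathcal M$ has probability tending to one, which proves the first assertion.

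By (25) the terms with large $|j|$ are negligible. For fixed $j$ so are those with large $|u|$, because
$$\int_{|u|>L}\Big(\frac Y{u^2+Y^2}\Big)^\vartheta du\le CY^{1/2}L^{1/2-\vartheta}.$$

*Step 2: resonant sites see a typical environment.* Let $\mathcal R_L$ be the set of holes with $|j_\tau|,|u_\tau|\le L$ and $|\Sigma_\tau-\Gamma^2/\epsilon|\le2$. If the events $\mathcal E_\tau$ do not depend on $V_\tau$, integration over $V_\tau$ gives
$$\mathbb E\,\#\{\tau\in\mathcal R_L:\mathcal E_\tau\}\le C_L\operatorname*{avg}_{|j_\tau|\le L}\mathbb P(\mathcal E_\tau). \tag{26}$$
The same bound holds for uncoupled pairs and events that do not depend on $V_\tau,V_{\tau'}$. Indeed, by (19) both energies must then lie in prescribed intervals of length $C_LE_0$.

It follows that $|\mathcal R_L|$ and $\max_{\mathcal R_L}Y_\tau$ are tight. By Lemma 3(d), and since $U_\tau=o(N)$ in probability, $\hat h_\tau-h_{j_\tau}\to0$ on $\mathcal R_L$.

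By Lemmas 3(b) and 4, in probability $\epsilon NG_{oo}\to1$, $\|\epsilon N\psi-\delta_o\|\to0$ and $N\eta\|G\psi\|\to0$. Eq. (16), (23) and Step 1 therefore give
$$\phi_o=\delta_o+\sum_{\tau\in\mathcal G:\ |j_\tau|,|u_\tau|,Y_\tau\le L}\frac{h_{j_\tau}\,\phi_\tau}{u_\tau-iY_\tau} \tag{27}$$
up to a negligible error in norm.

*Step 3: overlaps.* By symmetry, the probability measure $\mathbb E[|\phi_v(y)|^2/\|\phi_v\|^2]$ is uniform on each sphere around $v$. By (10), for any given $w$, all but a fraction $o(1)$ of the weight of $\phi_v$ lies where
$$q(w,y)=q(w,v)\,q(v,y)+o(1).$$
By (26) this applies to the sites in (27), with $v=\tau$ and $w=o$. So the diagonal terms of $Q_o^F$ are those in (24), and $\phi_\tau(o)\to0$.

By (22), with high probability all pairs in (27) are uncoupled. By (U) and the pair version of (26), the same property holds with $\{v,w\}=\{\tau,\tau'\}$. Thus $\phi_\tau$ lives where $|q(\tau',y)|\le q_*^{3/2}|q(\tau,y)|+o(1)$, and $\phi_{\tau'}$ lives where this holds with $\tau,\tau'$ exchanged. On the intersection $q(\tau,y)=o(1)$, and hence $q(o,y)=o(1)$.

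The cross terms are therefore $F(0)\langle\mathsf w_\tau,\mathsf w_{\tau'}\rangle+o(1)$, which vanish by (23). Replacing the sharp cutoff by $\chi_L$ adds only negligible terms. The choice $F\equiv p$ gives the equation for $Y_o$. ∎

### 4.5 Poisson statistics of resonances

We verify an approximate Mecke identity, the usual characterization of Poisson processes [20]. By a *sphere average* we mean the average of $\varphi(Y_y,Q^F_y)$ over a sphere of radius $d_*+j$. Here $j$ is fixed, the center is any deterministic site, and $\varphi$ is continuous with compact support. Let $\mathcal A$ be a finite family of sphere averages, and put
$$X=\sum_{\tau\in\mathcal G}X_\tau,\qquad X_\tau=(\chi_L\gamma)(j_\tau,u_\tau,Y_\tau).$$

**Lemma 8.** *Let $\Xi$ be bounded and continuous. Let $\mathsf g_\tau(u)$ be uniformly bounded random functions that do not depend on $V_\tau$ and vanish unless $(j_\tau,u,Y_\tau)\in\operatorname{supp}\chi_L$. Then*
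$$\mathbb E\sum_{\tau\in\mathcal G}\mathsf g_\tau(u_\tau)\,\Xi(X-X_\tau,\mathcal A)=\sum_ja_j\int du\operatorname*{avg}_{j_\tau=j}\mathbb E\big[\mathsf g_\tau(u)\,\Xi(X,\mathcal A)\big]+o(1).$$

*Proof.* In the term $\tau$ on the left, integrate over $V_\tau=E+\mathrm{Re}\,\Sigma_\tau+E_0u$. The density of $u$, multiplied by the size of the sphere, is bounded. By Lemma 4(c) and (14) it tends to $a_j$ in probability. The other conditions defining $\mathcal G$ hold with high probability.

It remains to compare two configurations: the original one, where $W_\tau=0$ with high probability, and the *planted* one, with the above value of $V_\tau$. We show that $\mathcal A$ and $\sum_{\tau'\ne\tau}X_{\tau'}$ differ by $o(1)$ in probability, for $\tau$ uniform on its sphere.

By (10) and Lemma 5, $\tau$ is uncoupled from all but a fraction $o(1)$ of the sites in a sphere average. By (U) and tightness, $\mathcal A$ changes by $o(1)$.

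Take $L'$ large compared with the support of $\chi_L$. In the original configuration $|\mathcal R_{L'}|$ is tight. By (26), with high probability all points of $\mathcal R_{L'}$ are uncoupled from $\tau$ and satisfy $|\Sigma_{\tau'}-\Gamma^2/\epsilon|\le\frac12$. By (U) their contributions change by $o(1)$.

Conversely, let $\tau'\ne\tau$ contribute in the planted configuration. If it is uncoupled from $\tau$, it belonged to $\mathcal R_{L'}$ before. The total weight of planted configurations with a coupled contributing $\tau'$ is at most the expected number of coupled pairs in $\mathcal G$ with bounded $u$ and $Y$. This is $o(1)$ by (22). ∎

Let $\nu_j$ be the empirical law of $Y_y$ on the sphere $j_y=j$. Define
$$I(\lambda)=\sum_ja_j\int du\int\nu_j(dY)\,\big(1-e^{-\lambda\chi_L\gamma}\big),$$
which is a finite sum of sphere averages. By Lemma 8, the $s$-derivative of $\mathbb E[\Xi(\mathcal A)e^{-sX+I(s)-I(\lambda)}]$ tends to zero. It is also bounded. Integrating over $0\le s\le\lambda$ gives
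$$\mathbb E\big[\Xi(\mathcal A)\,e^{-\lambda X}\big]=\mathbb E\big[\Xi(\mathcal A)\,e^{-I(\lambda)}\big]+o(1). \tag{28}$$

### 4.6 Self-consistency

The widths of different sites are not yet known to be independent, so $\nu_j$ might be random. The monotonicity of $\mathcal T$ excludes this.

**Proposition 9.** *With the parameters (14),*
$$\mathbb E\frac1{\|\phi_o\|^2}\to p\int e^{-pt}\mathsf P_0(dt),\qquad\mathbb E\frac{Q_o^F}{\|\phi_o\|^2}\to\sum_{k\ge0}F(q_*^k)\;p\int e^{-pt}\mathsf P_k(dt).$$

*Proof.* Let $\nu_j'$ be the empirical law of $Y_y$ on a sphere of radius $d_*+j$ that passes through $o$. It has the same law as $\nu_j$. By symmetry, $\nu_j'$ is the conditional law of $Y_o$ given $\nu_j'$.

By tightness we may pass to a subsequence on which $Y_o$, the $\nu_j,\nu'_j$ and countably many $Q_o^F$ converge jointly in law. We denote the limits by $Y,\nu_j,\nu'_j,Q^F$, and Laplace transforms by hats. Letting $L\to\infty$ in (24) and (28), and using (6),
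$$\mathbb E\big[e^{-\lambda Y}\,\big|\,\nu,\nu'\big]=\exp\Big[-p\lambda-\sum_j\int K_{1,j}(\lambda,s)\,(1-\hat\nu_j(s))\,ds\Big]. \tag{29}$$

Suppose that $\hat\nu_j\le e^{-\mathcal T^n0}$ almost surely for all $j$, as is true for $n=0$. Then (29) gives $\hat\nu_j'\le e^{-\mathcal T^{n+1}0}$, and so the same holds for $\hat\nu_j$. Hence $\hat\nu_j\le\mathcal L$ almost surely.

On the other hand, put $\Psi=-\ln\mathbb Ee^{-\lambda Y}$, so that $\mathbb E\hat\nu_j=e^{-\Psi}$. Jensen's inequality in (29) gives
$$\Psi\le\mathcal T\Psi\le p\lambda+C\lambda^\kappa\,\mathbb EY^{1-\kappa},$$
and the last moment is finite by Lemma 7. Lemma 1 yields $\mathbb E\hat\nu_j\ge\mathcal L$. Thus $\hat\nu_j=\mathcal L$ almost surely, and $Y$ solves (5).

Now let $Z^F(\lambda)=\mathbb E[Q^Fe^{-\lambda Y}]$. Insert (24), and apply Lemma 8 with
$$\mathsf g_\tau=\chi_L\,\gamma\,Y_\tau^{-1}\,Q_\tau^{F_*}\,e^{-\lambda\chi_L\gamma}.$$
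The resulting expectation factorizes by (28), since $I(\lambda)$ is asymptotically deterministic. As $|\mathsf g_\tau|\le C\min(1,\gamma)$, we may let $L\to\infty$. The second identity in (6) gives
$$Z^F=F(1)\,\mathcal L+\mathcal KZ^{F_*},\qquad|Z^F|\le\|F\|_\infty Z^1. \tag{30}$$

For $F\equiv1$ this shows that $\mathcal K^nZ^1$ decreases to some $Z^\infty=\mathcal KZ^\infty$. Together with (7) it also shows that $Z^1\le C(1+\lambda^{\kappa-1})\mathcal L$, so $Z^1\in L^2(d\lambda/\mathcal L)$. In this space $\mathcal K$ is symmetric. Pairing $Z^1=\mathcal L+\mathcal KZ^1$ with $Z^\infty$ gives $\int Z^\infty d\lambda=0$.

Iterating (30) therefore yields $Z^F=\sum_kF(q_*^k)\,\mathcal K^k\mathcal L$. It remains to use $\|\phi_o\|^{-2}=p\int_0^\infty e^{-\lambda Y_o}d\lambda$ and (9). The limits do not depend on the subsequence. ∎

## 5 Survival probability and spin autocorrelation

We now prove the Theorem. The conditionings of Sec. 4.1 change the law of $(V_v)_{v\ne o}$ by $o(1)$ in total variation, so they do not affect the limits.

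**Laplace transforms.** By Plancherel's theorem,
$$p\int_0^\infty e^{-pt}\,|\langle y|e^{-iHt\,t_N}|o\rangle|^2dt=\int\frac{\mathrm{Im}\,G_{oo}}\pi\,\frac{|\phi_o(y)|^2}{\|\phi_o\|^2}\,dE .$$
Only $G_{oo}$ depends on $V_o$. The average of $\pi^{-1}\mathrm{Im}\,G_{oo}$ over $V_o$ is the Poisson integral of $f$ at $\xi+i\eta+\Sigma_o$. As a function of $\xi$ it is a probability density bounded by $\sup f$.

By Lemma 4(c), this density tends in measure to $f(\xi+\Gamma^2/\epsilon)$ on $|\xi|\le\xi_0-1$. The limit has total mass one, so other energies contribute $o(1)$. By Proposition 9, the Laplace transforms of $R_N(t\,t_N)$ and $\langle F\rangle_{N,t\,t_N}$ converge to those stated in (i), with
$$P_k(t)\,dt=\int d\xi\;f(\xi+\Gamma^2/\epsilon)\,\mathsf P_k^\xi(dt). \tag{31}$$
Here $\mathsf P_k^\xi$ is the measure (9) with the parameters (14).

**Convergence in time.** The function $1-R_N(t\,t_N)$ is an average of $1-\cos\omega t$ over a probability measure. For $s\le1/p$,
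$$1-\cos\omega s\le\frac{4\omega^2}{p^2+\omega^2}=4p\int_0^\infty e^{-pt}(1-\cos\omega t)\,dt .$$
Proposition 2(c) therefore gives
$$\limsup_N\ \sup_{s\le1/p}\big(1-R_N(s\,t_N)\big)\le Cp^{1-2\kappa}\qquad(p\ge1), \tag{32}$$
with $C$ independent of $f$.

During a time $s\,t_N$, the averaged expectation of an observable of norm one changes by at most $2\sqrt{1-R_N(s\,t_N)}$. So all our functions are asymptotically equicontinuous. By uniqueness of Laplace transforms they converge locally uniformly. The limits are Hölder continuous of order $\kappa-\frac12$, uniformly for $\|F\|_\infty\le1$.

Choosing for $F$ a bump at $q_*^k$ shows that the measure (31) has a continuous density. Sums of such bumps show that the partial sums of $\sum_kP_k$ are equicontinuous. The choice $F\equiv1$ then gives $\sum_kP_k=1$ for all $t$. This proves (i).

**Short times.** The upper bound in (iii) is (32). By Bochner's theorem $R(t)=\int\cos\omega t\;\mathsf m(d\omega)$ for a probability measure $\mathsf m$. Proposition 2(c) says that $\int\omega^2(p^2+\omega^2)^{-1}d\mathsf m\asymp p^{1-2\kappa}$. In particular $\mathsf m(|\omega|>1/t)\le Ct^{2\kappa-1}$. Taking $p=\varsigma/t$,
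$$c\,(t/\varsigma)^{2\kappa-1}\le(t/\varsigma)^2\int_{|\omega|\le1/t}\omega^2\,d\mathsf m+Ct^{2\kappa-1}\le\frac{C}{\varsigma^2}\big(1-R(t)\big)+Ct^{2\kappa-1}.$$
A small fixed $\varsigma$ gives the lower bound.

**Long times.** Clearly $R\le\mathcal C$. By Proposition 2(a), for every $n$,
$$\int_t^{t+1}\mathcal C(t')\,dt'\le q_*^n+C^ne^{-bt^\kappa}.$$
Take for $n$ a small multiple of $t^\kappa$. The right side is then at most $e^{-ct^\kappa}$. Hölder continuity turns this into the pointwise upper bound in (ii).

By (32), $R\ge\frac12$ on an interval $[0,t_0]$ that does not depend on $f$. Take for $f$ the normalized indicators of rational subintervals of $[0,1]$. Then (31) shows that $\mathsf P_0^\xi\ge\frac12dt$ on $[0,t_0]$ for almost every relevant $\xi$. Proposition 2(b) and the continuity of $R$ give the lower bound in (ii). ∎

## 6 Conclusions and Discussion

In the region (3) the scenario of Ref. [7] is realized by a many-body Hamiltonian with fixed parameters. The matrix elements have a large-deviation distribution, only its slope at the first resonance matters, and relaxation is stretch-exponential with a continuously varying exponent. Independence of the matrix elements was not assumed. Its role is played by the sum rule (21) and the entropy of Hamming spheres.

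The Wigner–Weisskopf exponent $2\kappa-1$ describes the initial decay only. The long-time exponent is $\kappa$, as predicted for the Lévy-RP ensemble in Ref. [10], and it also governs the local observable $\sigma_1^z$. The simple exponential law of Ref. [12] does not hold in this region.

The Theorem concerns averages over the disorder and over a window of initial energies, with $N\to\infty$ taken first. We have not determined the coefficient of $t^\kappa$, and we prove nothing outside (3). Since $\kappa\to1$ on the curve $\epsilon^2=2\Phi(x_-)$, this curve is the natural candidate for the transition to exponential relaxation.

## Appendix A: Tunneling through the background

We prove Lemma 3. The treatment of sparse deep sites and of polarized levels follows ideas of Manai and Warzel [15,16]. Part (d) is a second-moment argument of the kind used for directed polymers [21].

**Positivity.** By a $\chi^2$ tail bound and a union bound, with probability tending to one
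$$\sum_{w:\,d(v,w)=1}U_w^2\le CN^2\qquad\text{for all }v. \tag{33}$$
Choose $\delta'>0$ with $\Gamma\|T_{\mathcal B}\|\le(\epsilon-2\delta')N$, and let $\mathcal S=\{U<-\delta'N\}$. By (33) each vertex has at most $C$ neighbors in $\mathcal S$. Schur's test then gives $\|T1_{\mathcal S}\|\le C\sqrt N$.

Deleting the edges that touch $\mathcal S$ thus changes $H^\flat_{\mathcal B}$ by $O(\sqrt N)$. What remains is a direct sum of two blocks, bounded below by $-(\epsilon-\delta)N$ and $-(\epsilon-\delta')N$. So $H^\flat_{\mathcal B}-E\ge cN$.

**Polarized levels.** Let $\Pi$ be the spectral projection onto $\Gamma T\ge\delta N/2$, and let $\bar\Pi=1-\Pi$. The diagonal entries of $\Pi$ are at most $e^{-cN}$.

We use the matrix Hoeffding inequality [22]: if $X_k$ are independent centered Hermitian $n\times n$ matrices with $X_k^2\le A_k^2$ for fixed $A_k$, then
$$\mathbb P\Big(\Big\|\sum X_k\Big\|>t\Big)\le2n\exp\Big(-\frac{t^2}{8\|\sum A_k^2\|}\Big).$$
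Hence, if $\varphi$ is diagonal with independent, centered, polynomially bounded entries, then $\|\Pi\varphi\Pi\|\le1/N$ up to a doubly exponentially small probability.

Apply this to $U$, $U^2-\mathbb EU^2$ and $U^4-\mathbb EU^4$. Apply it also to $U_vU_{v^{ij}}$, where $v^{ij}$ is $v$ with spins $i\ne j$ flipped, separately on the two halves $v_i=\pm1$. Since $T^2=N+\sum_{i\ne j}\sigma_i^x\sigma_j^x$ and each $\sigma^x_i$ commutes with $\Pi$, we obtain
$$\|\Pi U\Pi\|\le N^{-1},\qquad\Pi U^2\Pi=N\Pi+O(N^{-1}),\qquad\|U^2\Pi\|+\|TU\Pi\|\le CN .$$

Let $\bar H=\bar\Pi H^\flat\bar\Pi$, so that $\bar H\ge-(\epsilon-\delta/2)N$. Then $\bar G=(\bar H-E)^{-1}$ has norm at most $C/N$ and equals $(\bar G\bar H-1)/E$. The bounds above give $\|\bar HU\Pi\|\le CN$, and hence
$$\Pi U\bar\Pi\,\bar G\,\bar\Pi U\Pi=\Pi/\epsilon+O(N^{-1/2}).$$
If $E$ is an eigenvalue of $H^\flat$, the Schur complement $-\Gamma T-E-1/\epsilon+O(N^{-1/2})$ on the range of $\Pi$ is singular. This proves (a).

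**Path expansion.** The self-avoiding-path expansion of the resolvent [23, Ch. 6] reads
$$\psi_{\mathcal B}(y)=\sum_{\omega=(v_0,\dots,v_n)}\Gamma^n\prod_{i=0}^n\frac1{U_{v_i}-E-\S_i}.$$
The paths go from $o$ to $y$ in $\mathcal B$, and $\S_i=\Gamma^2\langle\varphi,(H^\flat_{\mathcal B'}-E)^{-1}\varphi\rangle$. Here $\mathcal B'=\mathcal B\setminus\{v_0,\dots,v_i\}$, and $\varphi$ is the indicator of the neighbors of $v_i$ in $\mathcal B'$.

We have $\|\varphi\|^2\le N$ and, by (33), $\|H^\flat_{\mathcal B'}\varphi\|\le CN$. One step of the resolvent identity gives
$$\S_i=\frac{\Gamma^2\|\varphi\|^2}{\epsilon N}+O(N^{-1/2}).$$
The case $i=0$ gives the formula for $\psi_{\mathcal B}(o)$ in (b). The last bound in (b) follows from $\psi_{\mathcal B}/\psi_{\mathcal B}(o)-\delta_o=\Gamma(H^\flat_{\mathcal B\setminus o}-E)^{-1}\varphi$.

The same formulas hold for $U=0$ and $\xi=0$. The weights of the paths then sum to $g_d$, where $d=d(o,y)$. Let $\mathbf P,\mathbf E$ denote the corresponding probability and expectation, and let $|\omega|=n+1$. We get
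$$\frac{\psi_{\mathcal B}(y)}{g_d}=\mathbf E\Big[e^{O(|\omega|N^{-3/2})}Z_\omega\Big],\qquad Z_\omega=\prod_i\Big(1+\frac{U_{v_i}-\xi}{D_i}\Big)^{-1}, \tag{34}$$
with deterministic $D_i=\epsilon N+O(1)$. Before conditioning, the factors of $Z_\omega$ are independent and bounded. Taylor expansion gives
$$\mathbb EZ_\omega^k\le e^{C_k|\omega|/N},\qquad\mathbb EZ_\omega=\exp\Big[\frac{|\omega|}N\Big(\frac\xi\epsilon+\frac1{\epsilon^2}+o(1)\Big)\Big],\qquad\frac{\mathbb EZ_\omega Z_{\omega'}}{\mathbb EZ_\omega\,\mathbb EZ_{\omega'}}=e^{O(|\omega\cap\omega'|/N)}. \tag{35}$$

**Length of the paths.** Replacing $\epsilon$ by $\epsilon e^{-\lambda}$, with $|\lambda|$ small and $\mathcal B$ fixed, multiplies the free weight of $\omega$ by $e^{|\omega|(\lambda+O(1/N))}$. By (11),
$$N^{-1}\ln\mathbf E\,e^{|\omega|(\lambda-C/N)}\le\Phi_{me^{-\lambda}}(d/N)-\Phi_m(d/N)+o(1),$$
where the subscript shows the value of $m$ in (2). Chernoff's bound gives $\mathbf P(|\omega|>n)\le e^{CN-cn}$ for all $d$. It also gives $|\omega|/N\to\ell$ in probability if $d/N\to x_*$.

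Minkowski's inequality in (34) now bounds all moments of $\psi_{\mathcal B}(y)/g_d$ on the event (33). Take a moment of order larger than $2/\delta$, and a union bound over $y$ and over the center of the ball. This gives (c) at $\xi=\xi_0$ with probability tending to one. The other values of $\xi$, real or complex, follow because the semigroup $e^{-tH^\flat_{\mathcal B}}$ has nonnegative entries. We let $\Omega$ be the event that (33), (a) and (c) hold, the last for every center.

**Two paths rarely meet.** Fix $\omega'$ with $|\omega'|\le CN$. Two vertices of the cube have at most two common neighbors. Hence only $O(\sqrt N)$ vertices have more than $N^{3/4}$ neighbors on $\omega'$. A self-avoiding path $\omega$ therefore has at most $N^{3/4}$ choices at all but $O(\sqrt N)$ of its steps onto $\omega'$.

Each step has free weight at most $C/N$. So, for fixed $\varsigma>0$, the paths with $|\omega|\le CN$ and $|\omega\cap\omega'|\ge\varsigma N$ have total weight at most $C^NN^{-\varsigma N/5}$. This is $o(g_d)$, because $g_d\ge e^{-CN}$.

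For large $C$, the paths with $|\omega|>CN$ contribute $o(1)$ to (34) in the mean. By (35), the remaining sum has mean tending to $\exp[\ell(\xi/\epsilon+1/\epsilon^2)]$ and variance tending to zero. This proves (d). ∎
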